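# A SHORT PROOF OF CONSISTENCY FOR LEAST SQUARES ORTHOGONAL SERIES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f\in L^2[a,b]$ is observed at $n$ independent points with density $\varrho$. The errors are i.i.d., centred, of finite variance and independent of the points. Popiński proved that, for bounded $\varrho$, the least squares fit by the first $N(n)$ functions of an analytic complete orthonormal system has prediction error tending to zero in probability if $N(n)\to\infty$ and $N(n)/n\to0$. We obtain this from one classical change of coordinates, without analyticity, normal equations or uniqueness of the coefficients. For analytic systems continuous on $[a,b]$ and $\int|f|\varrho<\infty$, we also reprove his theorem for fixed $N$, with almost sure convergence. Finally, for every essentially unbounded density, consistency is shown to fail for some polynomial system, some $f$ and some admissible $N(n)$.

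*Mathematics Subject Classification*: 62G08, 62J05.

*Key words and phrases*: orthogonal series, random design, prediction error, canonical form.

## 1. Introduction

Consider the observations
$$y_i=f(x_i)+\eta_i,\qquad i=1,\dots,n,$$
of a real function $f\in L^2[a,b]$. The points $x_1,x_2,\dots$ are independent with common density $\varrho$. The errors $\eta_1,\eta_2,\dots$ are i.i.d. with mean zero and variance $\sigma_\eta^2<\infty$, and are independent of the points.

Fix a complete orthonormal system $e_1,e_2,\dots$ in $L^2[a,b]$, taken with Lebesgue measure. All functions are real and Borel. Put
$$c_k=\int_a^b fe_k\,dx,\qquad f_N=\sum_{k\le N}c_ke_k,\qquad V_N=\operatorname{span}\{e_1,\dots,e_N\},$$
and $e^N=(e_1,\dots,e_N)^T$. We call the system *analytic* if every $e_k$ is analytic in $(a,b)$ and continuous on $[a,b]$.

Let $\widehat f_N=\langle\widehat c^N,e^N\rangle$ be any minimizer of $\sum_i(y_i-p(x_i))^2$ over $p\in V_N$. Its prediction error and mean square prediction error are
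$$d_N=\frac1n\sum_{i=1}^n\bigl(f(x_i)-\widehat f_N(x_i)\bigr)^2,\qquad D_N=Ed_N.$$

The main theorem of Popiński [8, Theorem 3.1] says that $d_{N(n)}\to0$ in probability when the system is analytic, $\varrho$ is bounded, $N(n)\to\infty$ and $N(n)/n\to0$. His proof shows that the Gram matrix is almost surely invertible, solves the normal equations, expands the pointwise risk and sums over the sample.

The underlying risk bound is now a textbook result [4, Theorem 11.1]. The proof there separates bias from variance, identifies the conditional mean of the estimator with the fit to noiseless data, and computes the variance in an empirically orthonormal basis. Below, the single identity (1) replaces these steps. No matrix is inverted, no trace is taken and the mean of the estimator is never computed.

The idea behind (1) is not new. It is the canonical form of the linear model, which goes back to Kołodziejczyk [5], and it expresses in coordinates the Pythagorean decomposition used in model selection (see [1], [2]). Our proof has fewer steps than those of [8] and [4]. It matches the bare Pythagorean argument, however, and we do not claim to improve on that argument.

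Section 2 treats the other theorem of [8], which concerns fixed $N$. Its lemma is the dual form of a standard rank argument (see Mourtada [7, Section 2.1], and [3] for a proof by determinants). The passage to the limit is the usual one for misspecified least squares, as in White [9]. Section 3 proves the main theorem, and that proof does not use Section 2. Section 4 shows that boundedness of $\varrho$ cannot be relaxed if all analytic systems are to be covered. We have not seen this last result elsewhere. None of the cited results is used in the proofs.

## 2. Uniqueness and limits of the coefficient estimators

In this section the system is analytic and $N$ is fixed. A nonzero $p\in V_N$ has only isolated zeros in $(a,b)$, so its zero set is countable.

**LEMMA 2.1.** *For an analytic system and any density $\varrho$, almost surely no nonzero $p\in V_N$ vanishes at all of $x_1,\dots,x_N$.*

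*Proof.* Let $K_j$ be the space of those $p\in V_N$ that vanish at $x_1,\dots,x_j$, so that
$$V_N=K_0\supset K_1\supset\dots\supset K_N.$$
If $K_N\ne\{0\}$, the dimension cannot drop at all $N$ steps. Hence $K_j=K_{j-1}\neq\{0\}$ for some $j\le N$. For each $j$ this event is measurable, because $\dim K_j=N-\operatorname{rank}(e_k(x_i))_{i\le j,\,k\le N}$. Once $x_1,\dots,x_{j-1}$ are fixed, the event is either impossible or confines $x_j$ to the zeros of a fixed nonzero element of $K_{j-1}$. By Fubini's theorem it has probability zero. ∎

The vector $\widehat c^N$ solves $G_n\widehat c^N=g_n$, where
$$G_n=\frac1n\sum_{i=1}^ne^N(x_i)e^N(x_i)^T,\qquad g_n=\frac1n\sum_{i=1}^ny_ie^N(x_i).$$
The corresponding population quantities are
$$G=\int_a^be^N(e^N)^T\varrho\,dx,\qquad g=\int_a^bfe^N\varrho\,dx.$$

**THEOREM 2.1.** *Let the system be analytic and let $\int_a^b|f|\varrho\,dx<\infty$. For fixed $N$, with probability one, $\widehat c^N$ is unique for all $n\ge N$ and tends to $G^{-1}g$ as $n\to\infty$.*

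*Proof.* For $v\ne0$ and $p=\langle v,e^N\rangle$ we have
$$\langle Gv,v\rangle=\int_a^bp^2\varrho\,dx>0,\qquad \langle G_nv,v\rangle=\frac1n\sum_{i=1}^np(x_i)^2.$$
Thus $G$ is invertible, and by Lemma 2.1 almost surely so is every $G_n$ with $n\ge N$. The $e_k$ are bounded, so the i.i.d. summands of $G_n$ and $g_n$ are integrable, with means $G$ and $g$. The strong law of large numbers and the continuity of inversion give $\widehat c^N=G_n^{-1}g_n\to G^{-1}g$ almost surely. ∎

This contains [8, Theorem 2.1], which assumes $\int f^2\varrho<\infty$ and concludes convergence in probability. For the uniform density the limit is $(c_1,\dots,c_N)^T$.

## 3. Prediction error and the order of regression

Analyticity is no longer assumed. Fix $x_1,\dots,x_n$, write $\bar p=(p(x_1),\dots,p(x_n))^T$ for any function $p$, and let $y=\bar f+\eta$ be the vector of observations. Choose an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$ whose first $r\le N$ vectors span $\{\bar p:p\in V_N\}$. (The Gram–Schmidt process, applied to $\bar e_1,\dots,\bar e_N$ and then to the standard basis, gives a choice that is a Borel function of the points.)

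In this basis the first $r$ coordinates of $\bar p$, $p\in V_N$, are arbitrary and the others vanish. The vector of fitted values therefore copies the first $r$ coordinates of $y$. Its other coordinates are zero, as are those of $\bar f_N$. Consequently, for every minimizer,
$$nd_N=\sum_{j\le r}\langle\eta,u_j\rangle^2+\sum_{j>r}\langle\bar f-\bar f_N,u_j\rangle^2.\tag{1}$$

**THEOREM 3.1.** *Let $\varrho\le M$ almost everywhere. For any complete orthonormal system, any $f\in L^2[a,b]$ and all $n,N\ge1$,*
$$D_N\le\sigma_\eta^2\frac Nn+M\sum_{k>N}c_k^2.\tag{2}$$
*Hence, if $N(n)\to\infty$ and $N(n)/n\to0$, then $d_{N(n)}\to0$ in mean and in probability.*

*Proof.* With the points fixed, each term of the first sum in (1) has mean $\sigma_\eta^2|u_j|^2=\sigma_\eta^2$. The second sum is at most $|\bar f-\bar f_N|^2$, whose mean over the points is
$$n\int_a^b(f-f_N)^2\varrho\,dx\le nM\sum_{k>N}c_k^2.$$
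This proves (2). Both terms on its right tend to zero along $N(n)$, and Markov's inequality gives convergence in probability. ∎

This completes the proof of the main theorem. Besides their independence of the points, it uses only that the errors are centred and uncorrelated with variance $\sigma_\eta^2$.

The same coordinates give the rule for choosing $N$ discussed in [8]. Suppose that the system is analytic, $\varrho$ is bounded and $n\ge N$. Then $r=N$ almost surely by Lemma 2.1. The mean squared residual is
$$s_N=\frac1n\sum_{i=1}^n\bigl(y_i-\widehat f_N(x_i)\bigr)^2=\frac1n\sum_{j>N}\langle\bar f-\bar f_N+\eta,u_j\rangle^2.$$
Here noise enters $n-N$ coordinates, while in (1) it enters $N$, and the terms without noise are the same. Therefore
$$E\Bigl(s_N+2\sigma_\eta^2\frac Nn\Bigr)=D_N+\sigma_\eta^2,$$
which is the identity behind Mallows' criterion [6].

## 4. Conclusions

For an analytic system and $n\ge N$, the first sum in (1) also gives the lower bound $D_N\ge\sigma_\eta^2N/n$ of [8]. So the first term of (2) cannot be reduced.

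The hypothesis $\varrho\le M$ was used only once, to obtain the second term of (2). Unlike analyticity, it cannot be dropped, or even replaced by a weaker condition on $\varrho$ alone.

**PROPOSITION 4.1.** *Let $\varrho$ be a density that is not essentially bounded, and let $f\equiv1$. There exist a complete orthonormal system of polynomials, a number $\delta>0$ and a sequence $N(n)\to\infty$ with $N(n)/n\to0$ such that $P(d_{N(n)}>\delta)\to1$.*

*Proof.* Infinitely many of the sets $A_m=\{2^m\le\varrho<2^{m+1}\}$, $m\ge1$, have positive measure. On each of these let $h$ be the positive constant for which $\int_{A_m}h^2\varrho=2^{-m}$, and let $h=0$ elsewhere. Then $\int h^2\varrho\le1$ and $\int h^2\varrho^2=\infty$. Thus $w=h\varrho$ lies in $L^1$, by the Cauchy–Schwarz inequality, but not in $L^2$. Put $\gamma=\int w>0$.

Let $Q$ be the space of polynomials $q$ with $\int qw=0$. We check that $Q$ is dense in $L^2[a,b]$. Suppose that $\varphi\in L^2$ is orthogonal to $Q$. For every polynomial $p$ we have $p-\gamma^{-1}\int pw\in Q$, and so
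$$\int p\,(\varphi-\lambda w)=0,\qquad\text{where }\lambda=\gamma^{-1}\int\varphi.$$
By the Weierstrass theorem the same holds for every continuous $p$, so $\varphi=\lambda w$ almost everywhere. Since $w\notin L^2$, this forces $\lambda=0$ and $\varphi=0$. Orthonormalizing a basis of $Q$ therefore gives a complete system $(e_k)$ of polynomials contained in $Q$.

For every $q\in Q$, the Cauchy–Schwarz inequality yields
$$\gamma^2=\Bigl(\int(1-q)h\varrho\Bigr)^2\le\int(1-q)^2\varrho.$$
Fix $N$ and put $q_N=\langle G^{-1}g,e^N\rangle\in Q$. By Theorem 2.1 and the strong law, almost surely
$$d_N=1-2\Bigl\langle\widehat c^N,\frac1n\sum_{i=1}^ne^N(x_i)\Bigr\rangle+\langle G_n\widehat c^N,\widehat c^N\rangle\;\longrightarrow\;\int(1-q_N)^2\varrho\;\ge\;\gamma^2.$$

Take $\delta=\gamma^2/2$. Choose $n_1<n_2<\dots$ with $n_N\ge N^2$ such that $P(d_N>\delta)\ge1-1/N$ for all sample sizes $n\ge n_N$. Set $N(n)=N$ for $n_N\le n<n_{N+1}$, and $N(n)=1$ for $n<n_1$. Then $N(n)\to\infty$, $N(n)\le\sqrt n$ and $P(d_{N(n)}>\delta)\to1$. ∎
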